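\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\PG}{\mathbf P^{\mathrm{Gin}}}
\newcommand{\EG}{\mathbf E^{\mathrm{Gin}}}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathds 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

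\begin{center}
{\large\bf The probability of the Saturn effect for real i.i.d.\ matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{0.91\textwidth}\small
{\bf Abstract.} Consider an $n\times n$ matrix with real i.i.d.\ entries whose fixed law is centered, has unit variance and has finite moments of all orders. We prove that the eigenvalue of largest modulus is real with probability asymptotic to $(\frac{\pi}{2n})^{1/4}$, and that the rightmost eigenvalue is real with probability asymptotic to $\frac{\sqrt\pi}{2}(\frac{2\log n}{n})^{1/8}$. For every fixed $k$ we also find the asymptotic probability that the $k$ leading eigenvalues are all real. These results appear to be new even for Gaussian entries. The proof also shows that the powers of $n$ in the small deviation bounds of Xu and Zeng cannot be improved for any such law.
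\end{minipage}
\end{center}

\medskip
{\footnotesize
\noindent\textit{Keywords}: Saturn effect, real eigenvalues, small deviations, universality\\
\textit{MSC number}: 60B20, 60F10, 60G70\\
\textit{} }

\section{Introduction and main results}

Let $X=(x_{ab})_{a,b=1}^n$ have real i.i.d.\ entries $x_{ab}\stackrel{\mathrm d}{=}n^{-1/2}\chi$, where the law of $\chi$ does not depend on $n$ and
\begin{equation}\label{ass}
\E\chi=0,\qquad \E\chi^2=1,\qquad \E|\chi|^p<\infty\quad\text{for all }p\in\mathbb N .
\end{equation}
No density is assumed. Gaussian $\chi$ gives the real Ginibre ensemble. We denote the eigenvalues of $X$, with algebraic multiplicity, by $\{\sigma_i\}_{i=1}^n$.

In plots of the spectrum, real eigenvalues often stick out of the unit disk. Rider and Sinclair \cite{RS14} reported this \emph{Saturn effect} and showed that it disappears in the limit for the real Ginibre ensemble. There the largest real eigenvalue is $1+O(n^{-1/2})$ in probability, with a limit law studied in \cite{FN07,RS14,PTZ17,BB20}, whereas
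\begin{equation}\label{gumbel}
\max_i|\sigma_i|=1+\sqrt{\frac{\gamma_n}{4n}}+\frac{\mathcal G_n}{\sqrt{4n\gamma_n}},\qquad \gamma_n=\log n-2\log\log n-\log2\pi,
\end{equation}
where $\frac12e^{-\mathcal G_n}$ is asymptotically a standard exponential variable. The same holds for $\max_i\Re\sigma_i$ with $\gamma_n'=\frac12(\log n-5\log\log n-\log(2\pi^4))$ in place of $\gamma_n$; see \cite{CESX22}. For complex i.i.d.\ matrices these Gumbel laws were proved in \cite{CEX23}. So the probability that the leading Ginibre eigenvalue is real tends to zero. Marquis \cite{Mar26} recently pointed out that the speed of this decay is not understood. The event has a concrete meaning: in May's model \cite{May72}, the least stable mode is non-oscillatory exactly when the rightmost eigenvalue is real.

Xu and Zeng \cite[Theorem 1.2 and Remark 1.3]{XZ25} gave a partial explanation of the effect. They showed that the exponentially small upper deviations of the real Ginibre ensemble are produced by real eigenvalues. For real i.i.d.\ matrices and $s,t>1$, their Theorem 1.5 gives the upper bounds
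\begin{equation}\label{XZ}
\begin{split}
\P\Big(\max_i|\sigma_i|\ge1+s\sqrt{\tfrac{\gamma_n}{4n}}\Big)&\lesssim(\log n)^{C_s}\big(n^{-\frac{s^2-1}2}+n^{-\frac{s^2}4}\big),\\
\P\Big(\max_i\Re\sigma_i\ge1+t\sqrt{\tfrac{\gamma'_n}{4n}}\Big)&\lesssim(\log n)^{C_t}\big(n^{-\frac{t^2-1}4}+n^{-\frac{t^2}8}\big).
\end{split}
\end{equation}
Their large deviation results have since been extended to elliptic ensembles \cite{BLO26} and to classes of sub-Gaussian entries \cite{Han26}. Sharp tail asymptotics for the complex Ginibre ensemble were obtained in \cite{MM26}. These tail estimates do not determine the probability of the Saturn effect, which requires a rare real eigenvalue together with the absence of non-real eigenvalues ahead of it.

\smallskip

Our main result gives this probability. Throughout, $\ell$ is one of the two functions $\ell(z)=|z|$ and $\ell(z)=\Re z$. List the real eigenvalues and the non-real conjugate pairs in decreasing order of $\ell$, breaking ties in any way. Let $J_k$ be the number of pairs listed before the $k$-th real eigenvalue, with $J_k=\infty$ if there are fewer than $k$ real eigenvalues. Thus $J_k=0$ means that the $k$ leading eigenvalues are real. Set $G_0=1$ and $G_k=0!\,1!\cdots(k-1)!$.

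\begin{theorem}[Saturn effect]\label{thm:main}
Assume \eqref{ass}. As $n\to\infty$,
\begin{align}
\P(\text{the eigenvalue of largest modulus is real})&\sim\Big(\frac{\pi}{2n}\Big)^{1/4},\label{main1}\\
\P(\text{the rightmost eigenvalue is real})&\sim\frac{\sqrt\pi}{2}\Big(\frac{2\log n}{n}\Big)^{1/8}.\label{main2}
\end{align}
More generally, for fixed integers $k\ge1$ and $j\ge0$,
\begin{equation}\label{main3}
\P(J_k=j)\sim\frac{k\,\Gamma(j+k/2)}{2\,j!}\times
\begin{cases}
\dfrac{(1+\one_{k\text{ odd}})\,G_{\lceil k/2\rceil}G_{\lfloor k/2\rfloor}}{(2\pi n)^{k/4}\,(2\log n)^{\lfloor (k-1)^2/4\rfloor}},&\ell(z)=|z|,\\[4mm]
\dfrac{G_k}{(\log n)^{k(k-1)/2}}\Big(\dfrac{2\log n}{n}\Big)^{k/8},&\ell(z)=\Re z.
\end{cases}
\end{equation}
Write the value of $\ell$ at the $k$-th real eigenvalue in the form \eqref{gumbel}, using $\gamma_n'$ if $\ell=\Re$. Conditionally on $J_k=j$, the variable $\frac12e^{-\mathcal G_n}$ converges in law to a Gamma variable of shape $j+k/2$ and scale one.
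\end{theorem}

\begin{remark}
By the last assertion, the Saturn effect is produced on the Gumbel scale. When the leading eigenvalue is real, it lies in the usual window \eqref{gumbel}, and the shape parameter of its law changes from $1$ to $1/2$. The large deviation regime contributes a negligible part of the probability. The decay in \eqref{main1}--\eqref{main2} is slow: at $n=10^6$ the right sides are about $0.035$ and $0.24$. We prove no error bounds at finite $n$.
\end{remark}

Theorem \ref{thm:main} rests on sharp joint small deviations for real and non-real eigenvalues. For $u>0$ let
\[
M(u)=\#\big\{i:\sigma_i\in\mathbb R,\ \ell(\sigma_i)>1+\tfrac u{\sqrt n}\big\},\qquad
N(u)=\#\big\{i:\Im\sigma_i>0,\ \ell(\sigma_i)>1+\tfrac u{\sqrt n}\big\}.
\]
Put $r(u)=e^{-u^2}/(4\sqrt\pi u)$ and $q_k(u)=G_k\,r(u)^k(8u^2)^{-k(k-1)/2}$, and define
\begin{equation}\label{defs}
\begin{aligned}
\Lambda(u)&=\sqrt{2\pi n}\,r(u)^2,&\quad p_k(u)&=\textstyle\sum_{i=0}^kq_i(u)q_{k-i}(u),&\quad&\text{if }\ell(z)=|z|,\\
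\Lambda(u)&=\tfrac12n^{1/4}u^{-1/2}\,r(u)^2,& p_k(u)&=q_k(u),&&\text{if }\ell(z)=\Re z .
\end{aligned}
\end{equation}
Let $\Pi_j(y)=e^{-y}\sum_{i\le j}y^i/i!$ be the Poisson distribution function, with $\Pi_\infty=1$.

\begin{theorem}[Sharp small deviations]\label{thm:small}
Assume \eqref{ass}. Fix $C_0>1$, $k\ge1$ and $j\in\{0,1,\dots,\infty\}$. Uniformly in $0<u,v\le C_0\sqrt{\log n}$ with $|u-v|\le1$ and $\Lambda(u),\Lambda(v)\le(\log n)^2$,
\begin{equation}\label{joint}
\P\big(M(u)\ge k,\ N(v)\le j\big)=p_k(u)\big(\Pi_j(\Lambda(v))+o(1)\big).
\end{equation}
If in addition $\Lambda(u)\to0$, then
\begin{equation}\label{tail}
\P(N(u)\ge1)\sim\Lambda(u),\qquad \P\Big(\max_i\ell(\sigma_i)>1+\frac u{\sqrt n}\Big)\sim\Lambda(u)+p_1(u).
\end{equation}
\end{theorem}

Taking $u=s\sqrt{\gamma_n}/2$ or $u=t\sqrt{\gamma'_n}/2$ in \eqref{tail}, we find that the probabilities in \eqref{XZ} have the exact orders
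\[
\frac{(\log n)^{s^2-1}}{n^{(s^2-1)/2}}+\frac{(\log n)^{(s^2-1)/2}}{n^{s^2/4}}
\qquad\text{and}\qquad
\frac{(\log n)^{5(t^2-1)/4}}{n^{(t^2-1)/4}}+\frac{(\log n)^{(5t^2-4)/8}}{n^{t^2/8}} .
\]
Hence only the logarithmic factors in \eqref{XZ} can be improved, whatever the entry law.

\smallskip

Pictures of the Saturn effect usually superimpose many spectra. Our last result finds the number of samples at which the effect has probability of order one.

\begin{theorem}[Superimposed spectra]\label{thm:pool}
Assume \eqref{ass} and fix $a>0$. Take $K_n$ independent copies of $X$, where $K_n\sim a^2\sqrt{2\pi n}$ if $\ell(z)=|z|$, and $K_n\sim2a^2(4n/\log n)^{1/4}$ if $\ell(z)=\Re z$. The probability that a real eigenvalue maximizes $\ell$ over all $K_n$ spectra converges to $\sqrt\pi\,a\,e^{a^2}\erfc(a)$.
\end{theorem}

This limit increases from $0$ to $1$ with $a$. For comparison, \cite[Figure 1]{XZ25} uses $300$ samples with $n=200$, where $\sqrt{2\pi n}\approx35$.

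\smallskip

The proof has three parts. For the Ginibre ensemble we count real eigenvalues with signs, in the spirit of the spin variables of Tribe and Zaboronski \cite{TZ14}, and extend the Fredholm estimates of \cite{RS14,CESX22} to these signed counts. Next we show that, with very high probability, the Ginibre resolvent outside the disk is unusually large only very close to an eigenvalue. This uses the Schur recursion of Chalker--Mehlig \cite{CM98} and Bourgade--Dubach \cite{BD20}. Finally we compare with the Ginibre ensemble. The power counting is that of \cite{CES21}, smooth maxima in the Lindeberg method go back to \cite{Cha05}, and the iteration that reaches polynomially small probabilities follows \cite{EX23}. The additional observation is that eigenvalue counts are locally constant as long as a contour stays free of spectrum. Only a cutoff then has to be differentiated, and arbitrary counting events can be compared with small relative error.

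\medskip
\noindent{\it Conventions and notations:} We write $f\sim g$ if $f/g\to1$, $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on all fixed parameters, and $n$ is large. An event holds \emph{with very high probability} if for every $D$ its complement has probability $O(n^{-D})$. The symbols $\PG,\EG$ refer to the real Ginibre ensemble, and $\HH$ is the open upper half-plane.

\section{Proof of Theorem \ref{thm:small}}

From now on we work with $A=\sqrt nX$, and ``eigenvalue'' refers to $A$. Define $u_*$ by $\Lambda(u_*)=(\log n)^2$. Then $u_*^2\sim\frac14\log n$ for the modulus and $u_*^2\sim\frac18\log n$ for the real part. Set
\[
I_n=\big[u_*-\tfrac1{\log n},\ C_0\sqrt{\log n}+1\big],\qquad \DD=\big\{z\in\C:|z|>\sqrt n+\tfrac16\sqrt{\log n}\big\}.
\]
For $u\in I_n$ we have $\Lambda(u)\le2(\log n)^2$, $r(u)\le n^{-1/8+o(1)}$ and $u-4\ge\frac13\sqrt{\log n}$. Let $M_\pm(u)$ count the real eigenvalues $\lambda$ with $\pm\lambda>\sqrt n+u$. Thus $M$ equals $M_++M_-$ for the modulus and $M_+$ for the real part.

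\subsection{Proof for the real Ginibre ensemble}

\begin{proposition}\label{prop:gin}
For the real Ginibre ensemble, \eqref{joint} holds uniformly in $u,v\in I_n$. In the same range, for fixed finite $k,j\ge0$,
\begin{equation}\label{ginbound}
\PG(M(u)\ge k,\ N(v)\le j)\lesssim p_k(u)e^{-\Lambda(v)/3},\qquad \PG(N(v)=0)=e^{-(1+o(1))\Lambda(v)}.
\end{equation}
Moreover, $M(v)+2N(v)\le(\log n)^3$ with very high probability.
\end{proposition}

We use two known formulas. By \cite{LS91,Ede97}, the unordered real eigenvalues $x_a$ and eigenvalues $z_b\in\HH$ have joint density
\begin{equation}\label{jpdf}
\frac{|\Delta|}{\mathcal Z_n}\prod_ae^{-x_a^2/2}\prod_b2e^{-\Re (z_b^2)}\erfc(\sqrt2\Im z_b),\qquad \mathcal Z_n=\prod_{i=1}^n2^{i/2}\Gamma(i/2).
\end{equation}
Here $\Delta(\zeta)=\prod_{a<b}(\zeta_b-\zeta_a)$ is evaluated at all $n$ eigenvalues. Next, let $A_d$ be a $d\times d$ matrix of independent standard real Gaussians, and let $\mathfrak e_\nu(t)=\sum_{i=0}^\nu t^i/i!$. Then
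\begin{equation}\label{charpoly}
\Delta(\zeta)\,\E\prod_{a=1}^{2p}\det(\zeta_a-A_d)=\prod_{i=0}^{p-1}(d+2i)!\ \Pf\big[(\zeta_b-\zeta_a)\,\mathfrak e_{d+2p-2}(\zeta_a\zeta_b)\big]_{a,b=1}^{2p}.
\end{equation}
This is the Pfaffian form of the Schur function averages of \cite{SK09}; see \cite{SS25}.

Give a set $\mathcal T$ of real eigenvalues the sign $\prod_{x\in\mathcal T}\prod_\lambda\sgn(1-\lambda/x)$, where $\lambda$ runs over the real eigenvalues outside $\mathcal T$. Consider all sets made of $k_+$ of the eigenvalues counted by $M_+$ and $k_-$ of those counted by $M_-$. The sum of their signs is $b_{k_+}(M_+)b_{k_-}(M_-)$, where $b_k(m)$ is the Gaussian binomial coefficient $\binom mk_q$ at $q=-1$. It vanishes if $m$ is even and $k$ is odd, and equals $\binom{\lfloor m/2\rfloor}{\lfloor k/2\rfloor}$ otherwise. In particular
\begin{equation}\label{bk}
0\le b_k(m)\le\tbinom mk,\qquad b_k(k)=1,\qquad \one_{m\ge k}\le b_k(m)+b_{k+1}(m).
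\end{equation}
Let $\rho_{k,l}$ be the correlation function of $k$ real eigenvalues $x_1<\dots<x_k$ and $l$ eigenvalues $z_1,\dots,z_l\in\HH$, with each occurrence weighted by the sign of $\{x_1,\dots,x_k\}$. Put $\nu=n-2$ for even $k$ and $\nu=n-1$ for odd $k$. Define
\[
f(z)=\frac{|z|^{\nu+1}e^{-|z|^2/2}}{(2\sqrt{2\pi n}\,\nu!)^{1/2}},\qquad g(z)=2f(z)^2e^{2(\Im z)^2}\erfc(\sqrt2|\Im z|),
\]
\[
\kappa(z,w)=\sqrt n\Big(\frac1z-\frac1w\Big)S(zw),\qquad S(t)=\sum_{i=0}^\nu\frac{\nu!}{(\nu-i)!}\,t^{-i},\qquad\kappa(z,\infty)=\frac{\sqrt n}z .
\]

\begin{lemma}\label{lem:signed}
Let $\zeta=(\bar z_1,z_1,\dots,\bar z_l,z_l,x_1,\dots,x_k)$, followed by $x_{k+1}=\infty$ if $k$ is odd. Then
\begin{equation}\label{rho}
\rho_{k,l}=c_n\prod_{a=1}^k\sgn(x_a)f(x_a)\prod_{b=1}^l\big(-\ii g(z_b)\big)\,\Pf[\kappa(\zeta_a,\zeta_b)].
\end{equation}
Here $c_n=1$ for even $k$. For odd $k$, the constant $c_n$ depends only on $n$ and tends to one.
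\end{lemma}

\begin{proof}
Let $m=k+2l\le n$, and integrate out the other $n-m$ eigenvalues in \eqref{jpdf}. The sign removes the absolute values from their interaction with the $x_a$. Hence $\rho_{k,l}$ is the product of the one-point weights in \eqref{jpdf} and
\[
\frac{\mathcal Z_{n-m}}{\mathcal Z_n}\,(-\ii)^l\Delta(\zeta_1,\dots,\zeta_m)\prod_{a=1}^k\sgn(x_a)^{n-m}\ \E\prod_{a=1}^m\det(\zeta_a-A_{n-m}).
\]
For even $m$, apply \eqref{charpoly} together with the identities
\[
\frac{\mathcal Z_{d+2}}{\mathcal Z_d}=2\sqrt{2\pi}\,d!,\qquad (w-z)\mathfrak e_\nu(zw)=\frac{(zw)^{\nu+1}}{\sqrt n\,\nu!}\,\kappa(z,w).
\]
For odd $m$, apply \eqref{charpoly} with $m+1$ points, divide by $\zeta_{m+1}^n$, and let $\zeta_{m+1}\to\infty$. This gives $c_n^2=\sqrt{2/n}\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\to1$. In both cases $\nu+1-(n-m)$ is odd, which accounts for the factors $\sgn(x_a)$. If $m>n$, both sides of \eqref{rho} vanish, because the matrix has rank at most $\nu+2$.
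\end{proof}

We record some estimates, valid for both values of $\nu$. By Stirling's formula,
\begin{equation}\label{fest}
f(\sqrt n+d)\sim\frac{e^{-d^2}}{2\sqrt\pi}\quad(0\le d\le\log n),\qquad f(\sqrt n+d)\lesssim e^{-d^2/2}\quad(d\ge0).
\end{equation}
So $\int_{\sqrt n+u}^\infty f\sim r(u)$ for $u\asymp\sqrt{\log n}$. Also $g(z)\lesssim f(z)^2/(1+|\Im z|)$, and $g(z)\sim\sqrt{2/\pi}\,f(z)^2/|\Im z|$ as $|\Im z|\to\infty$. Comparing coefficients gives, for $|t|>\nu$,
\[
\big|(1-\nu/t)S(t)-1\big|\le\frac1{|t|}\sum_{i\ge1}i\Big(\frac\nu{|t|}\Big)^i=\frac{\nu}{(|t|-\nu)^2}.
\]
Therefore, on $\DD\cup\{\infty\}$,
\begin{equation}\label{kappa0}
\kappa(z,w)=\kappa_0(z,w)\Big(1+O\Big(\frac1{\log n}\Big)\Big),\qquad\kappa_0(z,w)=\frac{\sqrt n(w-z)}{zw-n}.
\end{equation}
On $\DD$ we have $|zw-n|\ge\sqrt n\max(1,|w-\bar z|)$. It follows that, for points of $\DD$,
\begin{equation}\label{kappabd}
|\kappa(z,w)|\lesssim1+\frac{\min(|\Im z|,|\Im w|)}{1+|w-\bar z|},\qquad\text{and hence}\qquad|\rho_{k,l}|\lesssim\prod_af(x_a)\prod_bf(z_b)^2 .
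\end{equation}
Let $w\ge\frac16\sqrt{\log n}$ and $S_0\subset\DD\cap\HH$. Take the larger of the two functions $f$, which is the one with $\nu=n-1$. Then \eqref{bk} and \eqref{kappabd} yield, for fixed $k,l$,
\begin{equation}\label{crude}
\PG\big(M_+(w)+M_-(w)\ge k,\ S_0\text{ contains at least $l$ eigenvalues}\big)\lesssim\Big(\int_{\sqrt n+w}^\infty f\Big)^k\Big(\int_{S_0}f^2\Big)^l .
\end{equation}
We note three consequences.
\begin{itemize}
\item[(a)] With very high probability, the spectrum lies in $\{|z|\le\sqrt n+\frac12\log n\}$.
\item[(b)] For every $D$ there is a constant $k_0$ such that, with probability $1-O(n^{-D})$, the set $\DD$ contains at most $k_0$ real eigenvalues, and a given disk in $\DD$ of radius at most $\log n$ contains at most $k_0$ eigenvalues.
\item[(c)] For $u\in I_n$ and $m=M_+(u)+M_-(u)$, we have $\EG[m^k\one_{m>k}]\lesssim r(u)^{k+1}$. Indeed, the values $m\le11k$ contribute $O(r(u)^{k+1})$ and the others contribute $O(n^kr(u)^{11k+1})$.
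\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:gin}]
Fix $k_\pm\ge0$ and let $k=k_++k_-$. We claim that, uniformly for complex $|t|\le2$,
\begin{equation}\label{gen}
\EG\big[b_{k_+}(M_+(u))\,b_{k_-}(M_-(u))\,(1+t)^{N(v)}\big]=(1+o(1))\,q_{k_+}(u)\,q_{k_-}(u)\,e^{t\Lambda_n},
\end{equation}
where $\Lambda_n\sim\Lambda(v)$ is real and does not depend on $t$.

Let $\Omega=\{z\in\HH:\ell(z)>\sqrt n+v\}$. Let $\mathcal R$ be the set of $x_1<\dots<x_k$ with $k_-$ points below $-\sqrt n-u$ and $k_+$ points above $\sqrt n+u$. By Lemma \ref{lem:signed}, the left side of \eqref{gen} is
\begin{equation}\label{Qint}
c_n\int_{\mathcal R}Q(x,t)\prod_{a=1}^k\sgn(x_a)f(x_a)\,\dd x,\qquad Q(x,t)=\sum_{l\ge0}\frac{t^l}{l!}\int_{\Omega^l}\Pf[\kappa(\zeta_a,\zeta_b)]\prod_{b=1}^l(-\ii g(z_b))\,\dd^2z_b .
\end{equation}

\emph{Step 1: the non-real eigenvalues.} Expand the Pfaffian over perfect matchings, and also join $\bar z_b$ to $z_b$ for each $b$. The resulting graph consists of cycles and of paths that match the points $x_a$ in pairs, including $\infty$ if $k$ is odd. Moving two adjacent indices together past a third is an even permutation. So the sign of a term is the sign of the induced matching of the $x_a$, times a factor for each cycle or path that depends on that component only. The exponential formula gives
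\begin{equation}\label{cluster}
Q(x,t)=\exp\Big(t\Lambda_n+\sum_{l\ge2}t^l\mathcal C_l\Big)\Pf\Big[\kappa(x_a,x_b)+\sum_{l\ge1}t^l\mathcal P_l(x_a,x_b)\Big].
\end{equation}
Here $\mathcal C_l$ and $\mathcal P_l$ collect the cycles and the paths through $l$ conjugate pairs, and
\[
\Lambda_n=-\ii\int_\Omega g(z)\kappa(\bar z,z)\,\dd^2z.
\]
Let $\mathcal K$ be the operator with kernel $|\kappa(\bar z,w)|$ on $L^2(\Omega\cup\bar\Omega,\,g\,\dd^2z)$, and let $H=\int_\Omega g$. Since $|\kappa(x_a,z)|\lesssim1$,
\[
|\mathcal C_l|\le\Tr\mathcal K^l\le\|\mathcal K\|_{\HS}^l,\qquad|\mathcal P_l|\le CH\|\mathcal K\|_{\HS}^{l-1}.
\]

Write $d=|z|-\sqrt n$. By \eqref{fest} and \eqref{kappa0}, the integrand of $\Lambda_n$ is $O(f(z)^2/d)$. It is asymptotic to $(2\pi)^{-3/2}e^{-2d^2}/d$ when $d\le\log n$ and $\Im z\to\infty$. Laplace's method gives
\[
\Lambda_n\sim\frac{e^{-2v^2}}{4(2\pi)^{3/2}v^2}\times\begin{cases}\pi\sqrt n,&\ell(z)=|z|,\\ \int_0^\infty e^{-2vy^2/\sqrt n}\,\dd y,&\ell(z)=\Re z.\end{cases}
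\]
In both cases the right side equals $\Lambda(v)$. In the same way $\int_\Omega f^2\lesssim v\Lambda(v)$. Integration in polar coordinates gives $H\lesssim e^{-2v^2}\log n\le n^{-1/5}$. By \eqref{kappabd},
\[
\|\mathcal K\|_{\HS}^2\lesssim H^2+\iint_{(\Omega\cup\bar\Omega)^2}\frac{f(z)^2f(w)^2}{(1+|z-w|)^2}\,\dd^2z\,\dd^2w\lesssim\Lambda(v)e^{-2v^2}(\log n)^2\le n^{-1/5}\Lambda(v).
\]
All the series therefore converge absolutely, which justifies \eqref{cluster}. We obtain
\begin{equation}\label{Qest}
Q(x,t)=\exp\big(t\Lambda_n+O(n^{-1/5}\Lambda(v))\big)\big(\Pf[\kappa(x_a,x_b)]+O(n^{-1/5})\big).
\end{equation}
For $k=0$ the last factor is exactly one.

\emph{Step 2: the real eigenvalues.} Schur's Pfaffian identity states that
\[
\Pf[\kappa_0(x_a,x_b)]=\prod_{a<b}\kappa_0(x_a,x_b).
\]
This product is small when the points cluster, so we cannot apply \eqref{kappa0} directly. However, by antisymmetry, the ratio $\Pf[\kappa(x_a,x_b)]/\prod_{a<b}\kappa_0(x_a,x_b)$ is holomorphic on $\DD^k$. For $1\le a\le k$, let $x_a$ run over the circle of radius $au/(2k)$ around the appropriate point $\pm(\sqrt n+u)$. On this torus $|\kappa_0(x_a,x_b)|\asymp1$ for all $a\ne b$, so the ratio is $1+O(1/\log n)$. By the maximum principle the same holds in the polydisk. This covers the points of $\mathcal R$ with $|x_a|\le\sqrt n+u+1$ for all $a\le k$.

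On $\mathcal R$, the product $\prod_{a\le k}\sgn(x_a)\prod_{a<b}\kappa_0(x_a,x_b)$ is positive. Substitute $|x_a|=\sqrt n+u+s_a/(2u)$. For fixed $s$ we have $f(x_a)\,|\dd x_a|\sim r(u)e^{-s_a}\dd s_a$. The factor $|\kappa_0(x_a,x_b)|$ is asymptotic to $|s_a-s_b|/(4u^2)$ for two finite points of the same sign, and to $1$ otherwise. The Laguerre form of Selberg's integral reads
\[
\int_{0<s_1<\dots<s_k}\Delta(s)\,e^{-\sum s_a}\,\dd s=2^{-k(k-1)/2}G_k .
\]
By dominated convergence, this part of \eqref{Qint} gives the right side of \eqref{gen}. The rest of $\mathcal R$ and the additive error in \eqref{Qest} contribute $O\big((e^{-u}+n^{-1/5})r(u)^k|e^{t\Lambda_n}|\big)$, which is negligible. This proves \eqref{gen}.

\emph{Step 3: conclusion.} Taking $t=-\frac12$ in \eqref{gen} and using \eqref{bk} gives the first bound in \eqref{ginbound}. The second is \eqref{Qest} with $k=0$ and $t=-1$. The choice $k=0$, $t=1$, with Markov's inequality and (b), gives the last assertion of the proposition.

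Finally, the signed number of $k$-subsets of the eigenvalues counted by $M(u)$ equals $\one_{M(u)\ge k}$ unless $M(u)>k$. By (c) and \eqref{gen}, if $\Lambda(v)$ is bounded and $|1+t|=1$, or if $t=0$, then
\[
\EG\big[\one_{M(u)\ge k}(1+t)^{N(v)}\big]=p_k(u)\big(e^{t\Lambda(v)}+o(1)\big).
\]
The case $t=0$ is \eqref{joint} for $j=\infty$. For finite $j$, use Cauchy's formula when $\Lambda(v)$ is bounded, and \eqref{ginbound} when $\Lambda(v)\to\infty$.
\end{proof}

A small perturbation can turn two nearby real eigenvalues into a conjugate pair, so we must bound the probability of such configurations. Fix $B\ge2$ and put
\[
h=(\log n)^{-B},\qquad\Sigma(u)=\{z:|\Im z|\le h,\ |z|>\sqrt n+u\}.
\]
Let $\mathcal B_k(u)$ be the event that $\Sigma(u)$ contains at least $k$ eigenvalues and $\Sigma(u-3)$ contains two eigenvalues within distance $2h$ of each other.

\begin{lemma}\label{lem:bad}
For fixed $k\ge1$ and $u\in I_n$, we have $\PG(\mathcal B_k(u))\lesssim(hu+n^{-1/10})\,r(u)^k$.
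\end{lemma}

\begin{proof}
We have $\int_{\Sigma(w)}f^2\lesssim hw\,r(w)^2$ for $w\asymp\sqrt{\log n}$, and $r(u-3)=n^{o(1)}r(u)$. By \eqref{crude}, the set $\Sigma(u-3)$ contains more than $k$ eigenvalues with probability at most $n^{o(1)}r(u)^{k+1}\le n^{-1/10}r(u)^k$.

On the rest of $\mathcal B_k(u)$ it contains exactly $k$ eigenvalues, all in $\Sigma(u)$. By \eqref{crude}, the case where some of them are non-real has probability $O(hu\,r(u)^k)$. For the case where all are real, integrate $\rho_{k,0}$ over the configurations in $\Sigma(u)$ with two points within $2h$. By \eqref{kappabd} the result is $O(hu\,r(u)^k)$. By (c), it differs by $O(r(u)^{k+1})$ from the probability that $\Sigma(u)$ contains exactly $k$ real eigenvalues, two of which are within $2h$.
\end{proof}

\subsection{A resolvent bound for the real Ginibre ensemble}

\begin{lemma}\label{lem:res}
Fix $\epsilon,B',D>0$. Uniformly in $\frac13\sqrt{\log n}\le|z|-\sqrt n\le\log n$,
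\[
\PG\Big(\operatorname{dist}(z,\operatorname{Spec}A)\ge(\log n)^{-B'},\ \|(A-z)^{-1}\|_{\HS}>n^{1/4+\epsilon}\Big)\lesssim n^{-D}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the logarithmic potential.} Let $\Phi(w)=\frac1\pi\int_{|\zeta|\le\sqrt n}\log|w-\zeta|\,\dd^2\zeta$. It equals $n\log|w|$ outside the disk and $\frac12(|w|^2-n+n\log n)$ inside. Put $V(w)=\log|\det(A-w)|-\Phi(w)$. We first show that
\begin{equation}\label{Vexp}
\EG e^{|V(w)|/5}\le n^C,\qquad|w|\le4\sqrt n .
\end{equation}
The positive part of $V$ is controlled by $\EG|\det(A-w)|^2=n!\,\mathfrak e_n(|w|^2)\le n^Ce^{2\Phi(w)}$.

For the negative part, take $\xi\in\C^n$. Let $W$ be the Gram matrix of $(\Re\xi,\Im\xi)$, and let $a_1\ge a_2$ be the eigenvalues of $2W$. Gaussian integration gives, with a rotation $O$ determined by $\arg w$,
\[
\EG e^{-\|(A-w)\xi\|^2}=\frac{\exp\big(-|w|^2\Tr[(1+2W)^{-1}O^TWO]\big)}{\det(1+2W)^{n/2}}\le\prod_{i=1,2}(1+a_i)^{-n/2}e^{-\frac{|w|^2a_i}{2(1+a_i)}} .
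\]
The inequality holds because the trace is smallest at $O=1$, where the eigenvalues of the two factors are oppositely ordered. By the Wishart formula, the image of $\pi^{-n}\dd\xi$ has density $(a_1a_2)^{(n-3)/2}(a_1-a_2)/(4(n-2)!)$. Integrating against $e^{-\eta^2\|\xi\|^2}$ gives
\[
\EG\frac1{\det((A-w)^*(A-w)+\eta^2)}\le\frac{\eta^{-4}}{(n-2)!}\sup_{0\le s\le1}s^{n-3}e^{-|w|^2s}\le n^C\eta^{-4}e^{-2\Phi(w)}.
\]
The distance from a column of $A-w$ to the span of the others is at most $s$ with probability $O(s)$. Hence the least singular value is at least $\sqrt n\,\eta$ outside an event of probability $O(n^2\eta)$. In that case the determinant above is at most $e|\det(A-w)|^2$. Choosing $\eta=e^{-2t/5}$ gives $\PG(V(w)<-t)\le n^Ce^{-2t/5}$, and \eqref{Vexp} follows.

\emph{Step 2: sums over eigenvalues.} For smooth $\phi$ supported in $\{|w|\le4\sqrt n\}$,
\[
\sum_\lambda\phi(\lambda)-\frac1\pi\int_{|w|\le\sqrt n}\phi=\frac1{2\pi}\int V\,\nabla^2\phi .
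\]
By \eqref{Vexp} and Jensen's inequality, the right side is $O(\|\nabla^2\phi\|_1\log n)$ with probability $1-O(n^{-D})$. Put $\varrho=\frac16\sqrt{\log n}$. We apply this to $\phi_i(w)=(|w-z|^2+\varrho^2)^{-i}$, $i=1,2$, cut off smoothly between the radii $3\sqrt n$ and $4\sqrt n$. We have $\|\nabla^2\phi_i\|_1\lesssim\varrho^{-2i}$, $\int\phi_2\lesssim\varrho^{-2}$ and
\[
\frac1\pi\int_{|w|\le\sqrt n}\frac{\dd^2w}{|w-z|^2}=\log\frac{|z|^2}{|z|^2-n}\le\frac12\log n .
\]
For an eigenvalue with $|\lambda|\le3\sqrt n$ and $|\lambda-z|\ge\varrho$, we have $|\lambda-z|^{-4}\le4\phi_2(\lambda)$ and $|\lambda-z|^{-2}\le\phi_1(\lambda)+\varrho^2|\lambda-z|^{-4}$. Together with (a) and (b), this shows that with probability $1-O(n^{-D})$,
\begin{equation}\label{sums}
\sum_{|\lambda-z|\ge\varrho}\frac1{|\lambda-z|^2}\le\frac12\log n+C,\qquad\sum_{|\lambda-z|\ge\varrho}\frac1{|\lambda-z|^4}\le\frac C{\log n},\qquad\#\{|\lambda-z|<\varrho\}\le k_0 .
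\end{equation}

\emph{Step 3: the Schur form.} By \cite{Ede97}, $A$ is orthogonally similar to $Z+T$. Here $Z$ is block diagonal, with a $1\times1$ block for each real eigenvalue and a $2\times2$ block for each conjugate pair. The matrix $T$ is strictly block upper triangular, and its entries are independent standard Gaussians, independent of $Z$. A block with eigenvalues $\lambda,\bar\lambda$ is unitarily similar to $\big(\begin{smallmatrix}\lambda&\delta\\0&\bar\lambda\end{smallmatrix}\big)$. Given the spectrum, $\delta>0$ has density proportional to $\delta(\delta^2+4(\Im\lambda)^2)^{-1/2}e^{-\delta^2/2}$. Thus $\P(\delta>s)\le e^{-s^2/2}$, and we may assume that $\delta^2\le C\log n$ for all blocks.

Let $\alpha_i=\|(Z_i-z)^{-1}\|_{\HS}^2$, where $Z_i$ is the $i$-th block. For a $2\times2$ block,
\[
\alpha_i=|\lambda-z|^{-2}+|\bar\lambda-z|^{-2}+\delta^2|\lambda-z|^{-2}|\bar\lambda-z|^{-2}.
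\]
By \eqref{sums}, the blocks with no eigenvalue within $\varrho$ of $z$ satisfy $\sum\alpha_i\le\frac12\log n+C$ and $\max\alpha_i\le C/\log n$. There are at most $k_0$ other blocks. If $\operatorname{dist}(z,\operatorname{Spec}A)\ge(\log n)^{-B'}$, each of them has $\alpha_i\le(\log n)^C$.

Condition on such a $Z$. Let $y$ be an independent standard real Gaussian vector, and let $\xi=(Z+T-z)^{-1}y$. In block notation,
\[
\xi_i=(Z_i-z)^{-1}\Big(y_i-\sum_{j>i}T_{ij}\xi_j\Big).
\]
Put $L_i=1+\sum_{j\ge i}\|\xi_j\|^2$. Given $(\xi_j)_{j>i}$, the coordinates of the last bracket are independent centered complex-valued Gaussians with second absolute moment $L_{i+1}$. So $\|\xi_i\|^2$ has conditional mean $\alpha_iL_{i+1}$, and conditional $q$-th moment at most $C_q(\alpha_iL_{i+1})^q$. Jensen's inequality in $y$ and induction on $i$ give, for each fixed integer $p\ge2$,
\[
\E\big[\|(A-z)^{-1}\|_{\HS}^{2p}\,\big|\,Z\big]\le\E[L_1^p\,|\,Z]\le\prod_i\big(1+p\alpha_i+C_p(\alpha_i^2+\alpha_i^p)\big)\le n^{p/2}(\log n)^{C}.
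\]
Markov's inequality with $p>D/\epsilon$ finishes the proof.
\end{proof}

\subsection{Proof for i.i.d.\ matrices}

Let $R=\lceil(\log n)^4\rceil$ and $\Theta=\{(R+i)/(4R):1\le i\le R\}$. For $\theta\in\Theta$, the lines
\[
\Re z\in h(\theta+\mathbb Z),\qquad|\Im z|\in h(\theta+\mathbb Z_{\ge0})
\]
cut the disk $\{|z|<\sqrt n+\log n\}$ into open pieces of diameter less than $2h$. The \emph{$\theta$-cells} are the pieces that meet $\{\ell(z)>\sqrt n+u_*\}$, together with the outer cell $\{|z|>\sqrt n+\log n\}$. A cell that meets the real axis is invariant under conjugation. Let $\Gamma_\theta$ be the union of the boundaries of the cells.

Two real matrices are \emph{$\theta$-equivalent} if neither has an eigenvalue on $\Gamma_\theta$ and they have the same number of eigenvalues in each $\theta$-cell. For a set $\mathcal E$ of real matrices, let $\mathcal E^+$ consist of the matrices that are $\theta$-equivalent to a member of $\mathcal E$ for some $\theta$.

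\begin{proposition}\label{prop:comp}
Assume \eqref{ass} and fix $B\ge2$, $D>0$. Uniformly over Borel sets $\mathcal E$,
\[
\max\{\P(\mathcal E),\PG(\mathcal E)\}\le(1+2n^{-1/6})\min\{\P(\mathcal E^+),\PG(\mathcal E^+)\}+O(n^{-D}).
\]
\end{proposition}

The only external input is a local law. Set $\epsilon=1/200$ and
\[
G^z(\eta)=\begin{pmatrix}-\ii\eta&A-z\\(A-z)^*&-\ii\eta\end{pmatrix}^{-1}.
\]
Suppose that $A$ has independent real entries with mean zero, variance one and $\E|A_{ab}|^p\le C_p$ for all $p$. Then, for each $z$ with $0\le|z|-\sqrt n\le\log n$, with very high probability,
\begin{equation}\label{LL}
|G^z_{ij}(\eta_1)|\le n^{-3/4+\epsilon}+Cn^{-1/2}\one_{|i-j|=n}\quad\text{for all }i,j,\qquad\eta_1=n^{-1/4+\epsilon}.
\end{equation}
The constants depend only on $(C_p)$. This follows from \cite[Theorem 5.2]{AEK21} after rescaling by $\sqrt n$; see also \cite[Theorem 3.1 and (3.15)]{CEX24}.

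\begin{proof}[Proof of Proposition \ref{prop:comp}]
\emph{Step 1: cutoffs.} Let $\eta=n^{-1/4-2\epsilon}$, and let $s_i(z)$ be the singular values of $A-z$. Choose a $\frac1n$-net $\mathcal N_\theta\subset\Gamma_\theta$ of polynomial size, and set
\[
\Psi(z)=\frac\eta2\Im\Tr G^z(\eta)=\sum_{i=1}^n\frac{\eta^2}{s_i(z)^2+\eta^2},\qquad Y_\theta=\frac1{(\log n)^2}\log\sum_{z\in\mathcal N_\theta}e^{(\log n)^2\Psi(z)}.
\]
Then $0\le Y_\theta-\max_{\mathcal N_\theta}\Psi\lesssim1/\log n$. An eigenvalue on $\Gamma_\theta$ forces $Y_\theta\ge\frac12$.

For the Ginibre ensemble, with very high probability,
\begin{equation}\label{safe}
\min_\theta Y_\theta\le\tfrac1{10}.
\end{equation}
Indeed, by Proposition \ref{prop:gin} at most $(\log n)^3$ eigenvalues satisfy $\ell>\sqrt n+u_*-3h$. Each of them lies within $h/(10R)$ of the grid lines for at most two values of $\theta$. Together with (a), this shows that some $\Gamma_\theta$ has distance at least $h/(10R)$ from the spectrum. Lemma \ref{lem:res}, with a union bound over all the nets, gives $\Psi(z)\le\eta^2\|(A-z)^{-1}\|_{\HS}^2\le n^{-2\epsilon}$ on that $\mathcal N_\theta$. This proves \eqref{safe}.

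Fix an integer $L\ge6D$. Put $\tau=1/(20L)$ and $t_i=\frac14+2i\tau$ for $|i|\le L$. Let $\varphi_i$ be smooth and non-increasing, equal to $1$ on $(-\infty,t_i]$ and to $0$ on $[t_i+\tau,\infty)$. Let $\iota_\theta$ be the indicator that the matrix is $\theta$-equivalent to a member of $\mathcal E$. For $0\le i\le L$ define
\[
F_i=1-\prod_{\theta\in\Theta}\big(1-\iota_\theta\varphi_i(Y_\theta)\big),\qquad F_i'=\prod_{\theta\in\Theta}\big(1-\varphi_{-i}(Y_\theta)\big).
\]
On $\mathcal E$ we have $\iota_\theta=1$ whenever $\varphi_0(Y_\theta)>0$. With \eqref{safe}, this gives
\begin{equation}\label{sandwich}
\one_{\mathcal E}\le F_0+F_0',\qquad 0\le F_i\le\one_{\mathcal E^+},\qquad\EG F_i'=O(n^{-D}).
\end{equation}

\emph{Step 2: changing one entry.} Replace the entries of $A$ by Gaussians, one at a time. Two consecutive matrices have the form $A^x=A^0+xe_ae_b^T$, where $A^0_{ab}=0$ and $x$ is independent of $A^0$. Both satisfy \eqref{LL}. By the resolvent expansion, changing $x$ by $O(n^\epsilon)$ changes each entry of $G^z(\eta_1)$ by $O(n^{-1+\epsilon})$. So there is an event of very high probability, depending only on $A^0$, on which \eqref{LL} holds up to a constant factor for all $|x|\le n^\epsilon$ and all net points. We work on this event and in this range of $x$.

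The function $s\mapsto s\Im G_{ii}^z(s)$ is increasing, and the Ward identity gives $s|(G^z(s)^2)_{ij}|\le\max_i\Im G^z_{ii}(s)$. Integrating $\partial_sG^z=\ii(G^z)^2$ from $\eta$ to $\eta_1$, we get
\[
|G^z_{ij}(\eta)|\lesssim n^{-3/4+4\epsilon}+n^{-1/2}\one_{|i-j|=n},\qquad\eta|(G^z(\eta)^2)_{ij}|\lesssim n^{-3/4+4\epsilon}.
\]
Each term of $\partial_x^m\Psi$ is a product of one entry of $\eta(G^z)^2$ and $m-1$ entries of $G^z$, with indices in $\{a,n+b\}$. Hence $|\partial_x^m\Psi|\lesssim\omega_{ab}^m$ for $1\le m\le3$, where $\omega_{ab}=n^{-3/4+4\epsilon}$ for $a\ne b$ and $\omega_{aa}=n^{-1/2}$. Differentiating $Y_\theta$ gives
\[
|\partial_x^mY_\theta|\lesssim(\log n)^{2m-2}\omega_{ab}^m,\qquad 1\le m\le3 .
\]
In particular, $Y_\theta(A^x)$ varies by less than $\tau$ as $x$ varies.

For each $\theta$ and $i<L$ there are now two cases. Either $\varphi_i(Y_\theta(A^x))=0$ for all $x$, or $Y_\theta(A^x)\le t_{i+1}<\frac12$ for all $x$. In the second case no eigenvalue crosses $\Gamma_\theta$, so $\iota_\theta(A^x)$ does not depend on $x$. Therefore $x\mapsto F_i(A^x)$ is smooth. Moreover, either it vanishes identically or $F_{i+1}(A^x)=1$ for all $x$. Thus
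\begin{equation}\label{deriv}
\sup_x|\partial_x^mF_i(A^x)|\le(\log n)^C\omega_{ab}^m\inf_xF_{i+1}(A^x),\qquad 1\le m\le3 .
\end{equation}
The same bound holds for $F'_i$. Indeed, if $F_i'(A^x)>0$ for one $x$, then $Y_\theta(A^x)\ge t_{-i-1}+\tau$ for all $\theta$ and all $x$.

\emph{Step 3: iteration.} Expand $F_i(A^x)$ to second order at $x=0$. The first two moments of the two entry laws agree, and truncation at $n^\epsilon$ costs less than any power of $n$. Let $\overline m_i$ and $\underline m_i$ be the largest and the smallest expectation of $F_i$ over all the intermediate ensembles, including the two ends. We have $\sum_{a,b}\omega_{ab}^3\le n^{-1/4+12\epsilon}+n^{-1/2}$ and $\frac14-12\epsilon>\frac16$. Summing the remainders with the help of \eqref{deriv} gives
\[
\overline m_i\le\underline m_i+n^{-1/6}\,\overline m_{i+1}+O(n^{-D}),\qquad 0\le i<L.
\]
Since $\overline m_L\le1$, it follows that $\overline m_0\le(1+2n^{-1/6})\max_i\underline m_i+O(n^{-D})$. The same holds for the family $F_i'$. The proposition now follows from \eqref{sandwich}.
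\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Take $B=k^2+2k+2$, and write $\mathcal E(u,v)=\{M(u)\ge k,\ N(v)\le j\}$. Let $\mathcal B$ be the union of $\mathcal B_k(u-2h)$ and the event that the outer cell contains an eigenvalue. By Lemma \ref{lem:bad} and (a),
\begin{equation}\label{Bsmall}
\PG(\mathcal B)\lesssim(\log n)^{-2k}p_k(u).
\end{equation}

Suppose that $A$ and $\widehat A$ are $\theta$-equivalent, that $\widehat A\notin\mathcal B$, and that one of them has $M(u)\ge k$. Then $\widehat A$ has at least $k$ eigenvalues in $\Sigma(u-2h)$. Since $\widehat A\notin\mathcal B$, each cell that meets both the real axis and $\{\ell>\sqrt n+u-2\}$ contains at most one eigenvalue of $\widehat A$, and so at most one of $A$. By conjugation symmetry, such an eigenvalue is real. Now match the eigenvalues of $A$ and $\widehat A$ within each cell. The matching moves each by less than $2h$. In the cells that meet $\{\ell>\sqrt n+u-2\}$, it also preserves whether an eigenvalue is real or lies in $\HH$. Since $u,v\ge u_*$ and $|u-v|\le1$, we conclude that
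\[
\mathcal E(u,v)^+\subset\mathcal E(u-2h,v+2h)\cup\mathcal B,\qquad\big(\mathcal E(u+2h,v-2h)\setminus\mathcal B\big)^+\subset\mathcal E(u,v).
\]
A shift by $2h$ changes $p_k$ and $\Lambda$ by a factor $1+o(1)$, and $p_k(u)\ge n^{-C}$. Propositions \ref{prop:gin} and \ref{prop:comp}, with \eqref{Bsmall}, now give \eqref{joint}.

Next suppose that one of two $\theta$-equivalent matrices has $N(u)\ge1$ and that the outer cell is empty. If the cell containing that eigenvalue misses the real axis, the other matrix has $N(u-2h)\ge1$. Otherwise both matrices lie in $\mathcal B_2(u-2h)$, whose Ginibre probability is $O(r(u)^2)=o(\Lambda(u))$. Apply Proposition \ref{prop:comp} in both directions as above, and use the second formula in \eqref{ginbound}. This gives $\P(N(u)\ge1)\sim\Lambda(u)$ when $\Lambda(u)\to0$. In that case \eqref{joint} also gives $\P(M(u)\ge1,N(u)=0)\sim p_1(u)$. Adding the two probabilities proves \eqref{tail}.
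\end{proof}

The same comparison gives two bounds needed in the next section.

\begin{lemma}\label{lem:tight}
Under the assumptions of Theorem \ref{thm:small}, for finite $j$ and every $D>0$,
\[
\P(M(u)\ge k,\ N(v)\le j)\lesssim\frac{p_k(u)}{(1+\Lambda(v))^{k}},\qquad\P\big(M(u_*)+2N(u_*)\le j\big)\lesssim n^{-D}.
\]
\end{lemma}

\begin{proof}
The first inclusion above, with \eqref{ginbound} and \eqref{Bsmall}, bounds the first probability by $Cp_k(u)(e^{-\Lambda(v)/4}+(\log n)^{-2k})$. This suffices because $\Lambda(v)\le(\log n)^2$. For the second bound, let $\mathcal E=\{M(u_*)+2N(u_*)\le j\}$. A matrix in $\mathcal E^+$ with empty outer cell has $N(u_*+2h)\le j$. By \eqref{ginbound} with $k=0$, this has Ginibre probability $O(e^{-(\log n)^2/4})$. Proposition \ref{prop:comp} and (a) finish the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:pool}}

\subsection{Proof of Theorem \ref{thm:main}}
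For $y>0$ define $u_y$ by $\Lambda(u_y)=y$, and put $\bar p=p_k(u_1)$. By \eqref{defs}, uniformly for $1/\log n\le y\le(\log n)^2$,
\[
u_y-u_1\to0,\qquad p_k(u_y)\sim\bar p\,y^{k/2}.
\]
Let $\sqrt n+U$ be the value of $\ell$ at the $k$-th real eigenvalue of $A$, with $U=-\infty$ if there is none. Then $\{U>u\}=\{M(u)\ge k\}$.

Fix $0<y<y'$. On the event $\{u_{y'}<U\le u_y\}$ we have $N(u_y)\le J_k\le N(u_{y'})$, however ties are broken. Taking differences in \eqref{joint} gives
\begin{equation}\label{riemann}
\big(y'^{k/2}-y^{k/2}\big)\Pi_j(y')-o(1)\le\frac{\P(J_k\le j,\ u_{y'}<U\le u_y)}{\bar p}\le\big(y'^{k/2}-y^{k/2}\big)\Pi_j(y)+o(1).
\end{equation}

For a large fixed $T$, three ranges of $U$ lie outside $(u_T,u_{1/T}]$. First, \eqref{joint} with $j=\infty$ gives $\P(U>u_{1/T})\sim\bar p\,T^{-k/2}$. Second, for $T\le y<y'\le\min(2y,(\log n)^2)$, Lemma \ref{lem:tight} gives
\[
\P(J_k\le j,\ u_{y'}<U\le u_y)\le\P\big(M(u_{y'})\ge k,\ N(u_y)\le j\big)\lesssim\bar p\,y^{-k/2}.
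\]
Summing over dyadic intervals, the range $u_*<U\le u_T$ contributes $O(\bar p\,T^{-k/2})$. Third, if $U\le u_*$ and $J_k\le j$, then $M(u_*)+2N(u_*)\le k+2j$. By Lemma \ref{lem:tight}, this has probability $o(\bar p)$.

Sum \eqref{riemann} over a partition of $[1/T,T]$. Let $n\to\infty$, then let the mesh tend to zero, and then let $T\to\infty$. We obtain $\P(J_k\le j)/\bar p\to\int_0^\infty\Pi_j(y)\,\dd(y^{k/2})$. Taking differences in $j$,
\begin{equation}\label{final}
\frac{\P(J_k=j)}{\bar p}\longrightarrow\frac k{2\,j!}\int_0^\infty y^{j+k/2-1}e^{-y}\,\dd y=\frac{k\,\Gamma(j+k/2)}{2\,j!}.
\end{equation}

It remains to compute $\bar p$. For the modulus, $r(u_1)=(2\pi n)^{-1/4}$ and $8u_1^2\sim2\log n$. The sum defining $p_k$ is dominated by $i\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$, where $\binom i2+\binom{k-i}2$ takes its minimal value $\lfloor(k-1)^2/4\rfloor$. For the real part, $8u_1^2\sim\log n$ and $r(u_1)\sim(2\log n/n)^{1/8}$. This proves \eqref{main3}. The case $k=1$, $j=0$ is \eqref{main1}--\eqref{main2}.

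Restricting the same argument to $\{U>u_{y_0}\}$ restricts the integral in \eqref{final} to $(0,y_0)$. So, conditionally on $J_k=j$, the variable $\Lambda(U)$ converges to a Gamma variable of shape $j+k/2$. Finally, $\Lambda(\frac12\sqrt{\gamma_n}+x/\sqrt{4\gamma_n})\to\frac12e^{-x}$ for each fixed $x$, with $\gamma_n'$ in place of $\gamma_n$ if $\ell=\Re$. This proves the last assertion.\qed

\subsection{Proof of Theorem \ref{thm:pool}}
For $y>0$ define $w_y$ by $K_n\Lambda(w_y)=y^2$. Then $w_y^2\sim\frac12\log n$ for the modulus and $w_y^2\sim\frac14\log n$ for the real part. In both cases \eqref{defs} gives $K_np_1(w_y)\to2ay$. For fixed $y,y'>0$, Theorem \ref{thm:small} yields
\[
K_n\,\P\big(M(w_y)\ge1,\ N(w_{y'})=0\big)+K_n\,\P\big(N(w_{y'})\ge1\big)\longrightarrow2ay+y'^2 .
\]
So the probability that $M(w_y)=N(w_{y'})=0$ in all $K_n$ copies tends to $e^{-2ay-y'^2}$. In the coordinate $y$, the leading real and the leading non-real eigenvalue therefore converge jointly to independent variables with tails $e^{-2ay}$ and $e^{-y^2}$. A smaller coordinate corresponds to a larger value of $\ell$, and the limits are almost surely distinct. The required probability thus converges to
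\[
\int_0^\infty2a\,e^{-2ay-y^2}\,\dd y=\sqrt\pi\,a\,e^{a^2}\erfc(a),
\]
as claimed.\qed

\end{document}
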